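# ON THE NUMBER OF BREAKDOWNS OF THE LANCZOS METHOD FOR LINEAR SYSTEMS WITH SYMMETRIC NONSINGULAR INDEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lanczos approximant to the solution of a symmetric indefinite system may fail to exist at every other step. We ask how many such breakdowns can occur before a given accuracy is reached. In exact arithmetic, for a spectrum in $[-a,-c]\cup[d,\infty)$, we prove that after $j$ breakdowns the relative MINRES residual is at most $1/\cosh((j-1)\gamma)$. Here $\gamma$ is an explicit function of $a,c,d$ alone, so neither the step number nor the largest eigenvalue enters. The bound is best possible for every $j$. It follows from an estimate of the residual in terms of the inertia of the Lanczos matrix. For any compact spectral set that avoids zero and whose negative and positive parts have positive capacity, we also find the exact worst-case asymptotic convergence factor at a prescribed proportion of nonpositive Ritz values. It is given by the Green function of the set with one end cut off.

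**Key words.** Lanczos method, breakdown, inertia, minimal residual method (MINRES), Green function, upper and lower residual bounds

**AMS subject classifications.** 65F10, 42C05, 31A15

## 1. Introduction: the problem and its motivation.

**1.1. Description of the problem.** Consider a system $Au=b$ with $\|b\|=1$, where $A$ is a nonsingular real symmetric matrix or a bounded self-adjoint operator with a bounded inverse. The Lanczos method imposes the Galerkin condition on the subspace
$$\mathcal K^m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}.$$
The compression of $A$ to $\mathcal K^m$ is represented by a tridiagonal matrix $H_m$, whose eigenvalues are the Ritz values. If $A$ is indefinite, $H_m$ may be singular. The approximant is then undefined, and we call step $m$ a *breakdown*. The Lanczos recurrence itself continues.

Knizhnerman [10] shows that one of any two consecutive steps is good, and in his lower-bound example every odd step is a breakdown. The share of lost steps can thus be one half. Moreover, the number of steps needed for a fixed accuracy grows without bound with the largest eigenvalue. One might expect the number of breakdowns to grow with it.

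We show that it does not: breakdowns force convergence, and we determine exactly how much.

**1.2. Notation.** Arithmetic is exact throughout. Let $\mu$ be the spectral measure of $(A,b)$ and $p_k$ its orthonormal polynomials. The diagonal and off-diagonal entries of the Lanczos matrices are $\alpha_k$ and $\beta_k>0$. Let $r_m$ be the Lanczos residual, with $\|r_m\|=+\infty$ at a breakdown, and let
$$\rho_m=\|r_m^{\mathrm{MR}}\|=\min\{\|R(A)b\|:\ \deg R\le m,\ R(0)=1\}$$
be the MINRES residual norm. We consider only steps before termination, that is, with $\rho_m>0$. It is well known that
$$\|r_m\|=\frac1{|p_m(0)|},\qquad \rho_m^{-2}=\sum_{k=0}^m p_k(0)^2 \tag{1.1}$$
(see [10, (2.2) and (2.8)]). Put
$$\kappa=\|A\|\,\|A^{-1}\|,\qquad \nu_m=\text{the number of nonpositive eigenvalues of }H_m,\qquad \nu_0=0.$$
To cover near-breakdowns as well, we call step $m$ *bad* if $\|r_m\|>\kappa\rho_{m-1}$.

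For a compact set $K\subset\mathbb R$ of positive capacity, $\omega_K$ is its equilibrium measure and $g_K$ is its Green function with pole at infinity.

**1.3. Some existing results on two consecutive steps.** Theorem 2.1 of [10] implies
$$\min(\|r_{m-1}\|,\|r_m\|)\le\sqrt2\,\kappa\,\rho_{m-1}. \tag{1.2}$$
Hence each of our bounds for MINRES gives a bound for the Lanczos method at every other step. For an operator with infinite spectrum $S\not\ni0$, an earlier theorem of Knizhnerman [9], restated in [10], gives
$$\varlimsup_{m\to\infty}\min(\|r_{m-1}\|,\|r_m\|)^{1/m}\le e^{-g_S(0)}. \tag{1.3}$$
Ritz values at two consecutive steps are studied in [4, 8], and the best of all previous steps is compared with the minimal residual in [3]. These results allow half of the steps to be breakdowns, however long the run is.

**1.4. Earlier results on worst-case convergence, and what is added here.** The worst-case residual on a real spectrum can be expressed through Lagrange interpolation on $m+1$ nodes [7, 11]. De Boor and Rice [2] use the exchange of such nodes for two intervals. We borrow both ideas. Our additional observation is that the inertia of $H_m$ restricts how the nodes are divided between the two sides of zero, and that the restricted extremal problem can be solved.

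Other improvements of worst-case bounds use converged Ritz values [17] or the distribution of the eigenvalues [1]. For regular measures, the Ritz values follow the equilibrium distribution [16], and the zeros in gaps are described in [13] for classes of weights on several intervals. Our upper bounds assume nothing about $\mu$ beyond an enclosure of its support. We are not aware of an earlier residual estimate in terms of $\nu_m$ or of the number of breakdowns.

Section 2 contains the tools. Section 3 gives non-asymptotic upper bounds, and Section 4 gives lower bounds. In Section 5 we sharpen (1.3).

## 2. Bad steps, inertia, and interpolation nodes.

We first show that every bad step produces one Ritz value of each sign.

LEMMA 2.1. *Let $0\le l<m$. If $j$ of the steps $l+1,\dots,m$ are breakdowns, then $\nu_m-\nu_l\ge j$. If $j$ of the steps $l+1,\dots,m-1$ are bad, then $j\le\nu_m-\nu_l\le m-l-j$.*

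*Proof.* By interlacing, $\nu_k-\nu_{k-1}\in\{0,1\}$. If $H_k$ is singular, then $H_{k-1}$ is nonsingular and its Schur complement in $H_k$ is zero. So $\nu_k=\nu_{k-1}+1$, which proves the first assertion.

By (1.1), a bad step $k$ satisfies $\rho_k^{-2}<(1+\kappa^{-2})\rho_{k-1}^{-2}$. Two bad steps $k$, $k+1$ would give
$$\rho_{k+1}>\frac{\rho_{k-1}}{1+\kappa^{-2}}\ge(1-\kappa^{-2})\rho_{k-1}\ge\bigl\|(I-A^2/\|A\|^2)\,r^{\mathrm{MR}}_{k-1}\bigr\|\ge\rho_{k+1}.$$
Thus bad steps are never adjacent.

Suppose now that $p_{k-1}(0)p_{k+1}(0)\ge0$. The recurrence
$$\beta_kp_{k-1}(0)+\alpha_{k+1}p_k(0)+\beta_{k+1}p_{k+1}(0)=0$$
gives $\beta_k|p_{k-1}(0)|\le|\alpha_{k+1}p_k(0)|$. The first inequality below is [10, (2.5)–(2.6)]:
$$\rho_{k-1}^{-2}\le\|A^{-1}\|^2\beta_k^2\bigl(p_{k-1}(0)^2+p_k(0)^2\bigr)\le\|A^{-1}\|^2(\alpha_{k+1}^2+\beta_k^2)\,p_k(0)^2\le\kappa^2p_k(0)^2 .$$
So step $k$ is not bad.

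Since $\det H_k=(-1)^k\beta_1\cdots\beta_kp_k(0)$, a bad step therefore has $\det H_{k-1}\det H_{k+1}<0$, with $\det H_0=1$. The $2\times2$ Schur complement of $H_{k-1}$ in $H_{k+1}$ is indefinite, whence $\nu_{k+1}-\nu_{k-1}=1$. Summing over the disjoint pairs of steps $(k,k+1)$ proves the second assertion. ☐

For a finite set $X\subset\mathbb R\setminus\{0\}$ of nodes, put
$$\ell_x=\prod_{y\in X\setminus\{x\}}\frac{y}{y-x},\qquad \Lambda(X)=\sum_{x\in X}|\ell_x|.$$
Lagrange's formula reads
$$P(0)=\sum_{x\in X}\ell_xP(x),\qquad \deg P<|X|. \tag{2.1}$$
On each side of zero, $\ell_x$ is positive at the innermost node and alternates in sign outwards. If the nodes stay in a compact set avoiding zero, then $\Lambda(X)\to\infty$ when two of them merge. The minima of $\Lambda$ taken below therefore exist.

LEMMA 2.2. *There is a set $X\subset\operatorname{supp}\mu$ of $m+1$ nodes, at least $\nu_m$ of them negative, such that $\rho_m\le1/\Lambda(X)$.*

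*Proof.* By Carathéodory's theorem we may replace $\mu$ with a measure on finitely many points of its support that has the same moments up to order $2m$. This changes neither $H_m$ nor $\rho_m$. The MINRES polynomial $R$ of step $m$ satisfies
$$\int\lambda RQ\,d\mu=0,\qquad \deg Q<m. \tag{2.2}$$
Consequently $\int RP\,d\mu=\rho_m^2P(0)$ for $\deg P\le m$.

Let $x$ run over the atoms with $R(x)\neq0$. Minimize $\sum u_x$ subject to
$$u_x\ge0,\qquad \sum_x u_x\operatorname{sign}R(x)\,P(x)=P(0)\quad(\deg P\le m).$$
The choice $u_x=|R(x)|\mu(\{x\})/\rho_m^2$ is feasible, and its sum is at most $1/\rho_m$ by the Cauchy–Schwarz inequality. A basic optimal solution of this linear program is supported on a set $X$ of at most $m+1$ atoms. There cannot be fewer, since $P=\prod_{x\in X}(\lambda-x)$ would violate the constraints. Hence $u_x\operatorname{sign}R(x)=\ell_x$ on $X$, and $\Lambda(X)\le1/\rho_m$.

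Let $X$ have $k$ positive nodes. Since $R$ alternates in sign on them, it has at least $k-1$ distinct positive zeros $\theta_i$. For $R_i=R/(\lambda-\theta_i)$, formula (2.2) gives
$$\int\lambda R_iR_{i'}\,d\mu=0\quad(i\ne i'),\qquad \theta_i\int\lambda R_i^2\,d\mu=\int\lambda^2R_i^2\,d\mu>0 .$$
The quadratic form of $A$ is thus positive definite on a subspace of $\mathcal K^m$ of dimension at least $k-1$. So $k-1\le m-\nu_m$, and $X$ has $m+1-k\ge\nu_m$ negative nodes. ☐

For $|X|=m+1\ge2$, let $P_X$ be the polynomial of degree at most $m$ with $P_X(x)=\operatorname{sign}\ell_x$ on $X$. Then $P_X(0)=\Lambda(X)$. The next lemma is the classical exchange step (cf. [2]), with a record of which node leaves.

LEMMA 2.3. *The polynomial $\widehat P(y)=y^mP_X(1/y)$ has one zero between each two neighbouring points of $1/X$, and no other zeros. If $u\ne0$ is real and $|P_X(u)|>1$, then $\Lambda$ can be decreased by replacing one node with $u$. If $0<u<\max X$, the replaced node is positive.*

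*Proof.* Let $y_0<\dots<y_m$ be the reciprocals of the nodes. Then
$$\ell_{1/y_i}=\frac{y_i^m}{\prod_{k\ne i}(y_i-y_k)}.$$
So the condition $\operatorname{sign}P_X(x)=\operatorname{sign}\ell_x$ on $X$ is equivalent to $\operatorname{sign}\widehat P(y_i)=(-1)^{m-i}$. This locates the zeros.

If $1/u$ lies between two neighbours $y_i$, replace the one at which $\widehat P$ has the sign of $\widehat P(1/u)$. Otherwise replace the nearest $y_i$. The sign pattern is preserved, so for the new set $X'$ formula (2.1) gives
$$\Lambda(X)=P_X(0)=\sum_{x\in X'}|\ell'_x|\,|P_X(x)|>\Lambda(X').$$
If $0<u<\max X$, then every neighbour of $1/u$ is positive. ☐

Finally, let $S\subset\mathbb R\setminus\{0\}$ be compact, and let its negative and positive parts $S_-$ and $S_+$ have positive capacity. For $t\ge0$ put
$$S_t=S\cap(-\infty,t],\qquad \varphi(t)=\omega_{S_t}(S_-),\qquad g_t=g_{S_t}.$$

LEMMA 2.4. *The functions $\varphi(t)$ and $g_t(z)$, $z\notin S$, are continuous and nonincreasing in $t$. Moreover, $\varphi(t_1)=\varphi(t_2)$ if and only if $g_{t_1}(0)=g_{t_2}(0)$.*

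*Proof.* Capacity is continuous along monotone families of compact sets [14, Theorem 5.1.3] and is not affected by one point. So $\operatorname{cap}S_t$ is continuous in $t$. By semicontinuity of the energy and uniqueness of the equilibrium measure, $\omega_{S_t}$ is weakly continuous. This gives both continuity assertions.

For $t_1<t_2$, the measure $\omega_{S_{t_1}}$ is the balayage of $\omega_{S_{t_2}}$ onto $S_{t_1}$. If $\omega_{S_{t_2}}$ has no mass in $(t_1,t_2]$, the two measures coincide, and so do the Green functions. Otherwise part of that mass is swept to $S_-$, because a real set of positive capacity has positive harmonic measure. Then $\varphi(t_1)>\varphi(t_2)$. In this case the nonnegative harmonic function $g_{t_1}-g_{t_2}$ on $\mathbb C\setminus S_{t_2}$ is not identically zero, so it is positive at $0$. ☐

## 3. Upper residual bounds.

Fix $a>c>0$ and $d>0$. For $t>d$ put
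$$E_t=[-a,-c]\cup[d,t],\qquad w(\lambda)=|(\lambda+a)(\lambda+c)(\lambda-d)|^{-1/2}.$$
We recall two classical facts (see [15, Section 5.5]).

First, let $\xi_t$ be the mean of $\lambda$ over $(-c,d)$ with the weight $w(\lambda)/\sqrt{t-\lambda}$. Then
$$d\omega_{E_t}=\frac{|\lambda-\xi_t|\,w(\lambda)}{\pi\sqrt{t-\lambda}}\,d\lambda,\qquad g_{E_t}(0)=\int_{-c}^0\frac{(\xi_t-\lambda)\,w(\lambda)}{\sqrt{t-\lambda}}\,d\lambda . \tag{3.1}$$
The mass $\varphi(t)=\omega_{E_t}([-a,-c])$ tends to $1$ as $t\to d$ and to $0$ as $t\to\infty$. By Lemma 2.4, the equality $G(\varphi(t))=g_{E_t}(0)$ defines an increasing function $G$ on $(0,1)$.

Second, suppose that $\varphi(t)=n/N$ with integers $0<n<N$. Then there is a real polynomial $T$ of degree $N$ with
$$T^{-1}([-1,1])=E_t,\qquad T(-c)=T(d)=1,\qquad T(0)=\cosh\bigl(NG(n/N)\bigr). \tag{3.2}$$
It takes the values $\pm1$ alternately at $n+1$ points of $[-a,-c]$ and at $N-n+1$ points of $[d,t]$, endpoints included.

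Let $\xi$ be the mean of $\lambda$ over $(-c,d)$ with the weight $w$. Multiplying both expressions in (3.1) by $\sqrt t$ and letting $t\to\infty$, we obtain our main constant:
$$\gamma=\gamma(a,c,d):=\lim_{\varphi\to0}\frac{G(\varphi)}{\varphi}=\pi\,\frac{\int_{-c}^0(\xi-\lambda)\,w(\lambda)\,d\lambda}{\int_{-a}^{-c}(\xi-\lambda)\,w(\lambda)\,d\lambda}. \tag{3.3}$$

LEMMA 3.1. *Let $n\ge1$, and let $X\subset(-\infty,-c]\cup[d,\infty)$ be finite. Suppose that $X$ has*

*(i) at least $n+1$ nodes in $[-a,-c]$ and none below $-a$, or*

*(ii) exactly $n+1$ nodes in $[-a,-c]$ and exactly one below $-a$.*

*Then $\Lambda(X)\ge\cosh(NG(n/N))$ for every integer $N>n$ with $N+1\ge|X|$. In particular, $\Lambda(X)\ge\cosh(n\gamma)$.*

*Proof.* Since $\Lambda(X\cup\{u\})\to\Lambda(X)$ as $u\to+\infty$, we may assume that $|X|=N+1$. Keep the negative nodes fixed. Move the positive ones, if any, within a compact interval $[d,t']$ containing them so as to minimize $\Lambda$. It suffices to treat the resulting set. Take $t$ and $T$ from (3.2).

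Suppose first that $\max X\le t$. In case (i) we have $|T|\le1$ on $X$, and (2.1) gives $T(0)\le\Lambda(X)$. In case (ii), at the node $e<-a$ the numbers $\ell_e$ and $T(e)$ have the signs $(-1)^{n+1}$ and $(-1)^n$. Its term in (2.1) is negative, and again $T(0)\le\Lambda(X)$.

Suppose now that $\max X>t$. By minimality and Lemma 2.3, $|P_X|\le1$ on $[d,t]$. Let $d=z_0<\dots<z_{N-n}=t$ be the points with $T(z_i)=(-1)^i$. Let $z_{-1}>\dots>z_{-n-1}$ be the $n+1$ innermost negative nodes. At these nodes $P_X(z_i)=-(-1)^i$ and $|T(z_i)|\le1$. Therefore
$$(-1)^i\,(T-P_X)(z_i)\ge0,\qquad -n-1\le i\le N-n.$$
The divided difference of $T-P_X$ on these $N+2$ points is zero, and all its terms have the same weak sign. So all the terms vanish, $T=P_X$, and $\Lambda(X)=T(0)$.

The last assertion follows from (3.3) as $N\to\infty$. ☐

THEOREM 3.2. *Let the spectrum of $A$ lie in $[-a,-c]\cup[d,\infty)$. If $\nu_m\ge j\ge2$, then*
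$$\|r_m^{\mathrm{MR}}\|\le\frac1{\cosh\bigl(m\,G(\frac{j-1}m)\bigr)} \tag{3.4}$$
*and*
$$\|r_m^{\mathrm{MR}}\|\le\frac1{\cosh\bigl((j-1)\gamma\bigr)}. \tag{3.5}$$
*In particular, both bounds hold if $j$ of the steps $1,\dots,m$ are breakdowns, or if $j$ of the steps $1,\dots,m-1$ are bad.*

*Proof.* Apply Lemma 3.1 with $n=j-1$ to the set from Lemma 2.2, taking $N=m$ for (3.4). The last sentence follows from Lemma 2.1. ☐

For $j=1$, bound (3.5) is trivial. The constant $\gamma$ has a simple estimate.

PROPOSITION 3.3. *One has*
$$\gamma\ge\frac{\pi\sqrt{cd}}{2(a+d)}.$$
*For $c=d$, the ratio of the two sides tends to $1$ as $d/a\to0$.*

*Proof.* Let $I_1$ and $I_2$ be the integrals in the numerator and the denominator of (3.3). Put $s=(d-c)/2$ and $v(\lambda)=((\lambda+c)(d-\lambda))^{-1/2}$. Since $w/v$ decreases on $(-c,d)$, we have $\xi<s$. The function
$$h(\lambda)=\frac{\xi-\lambda}{\sqrt{\lambda+a}}-\frac{s-\lambda}{\sqrt{a+d}}$$
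is convex on $[-c,d]$, is negative at $d$, and satisfies $\int_{-c}^dhv\,d\lambda=0$. So it is first nonnegative and then negative, whence $\int_{-c}^0hv\,d\lambda\ge0$. As $\int_{-c}^0(s-\lambda)v\,d\lambda=\sqrt{cd}$, this gives $I_1\ge\sqrt{cd/(a+d)}$.

For $t\ge a+2d$ we similarly have $\xi_t\le s$. Hence $\lambda-\xi_t\ge\sqrt{(\lambda+c)(\lambda-d)}$ on $[d,t]$. By (3.1), $\omega_{E_t}\ge\omega_{[-a,t]}$ on this interval, and so
$$\varphi(t)\le\frac1\pi\int_{-a}^d\frac{d\lambda}{\sqrt{(\lambda+a)(t-\lambda)}}.$$
Multiplying by $\pi\sqrt t$ and letting $t\to\infty$ gives $I_2\le2\sqrt{a+d}$. This proves the inequality.

For $c=d$ we have $-d<\xi<0$. Thus
$$I_1\le\frac d{\sqrt{a-d}},\qquad I_2\ge\int_{-a}^{-d}\sqrt{\frac{-d-\lambda}{d-\lambda}}\,\frac{d\lambda}{\sqrt{\lambda+a}}=2\sqrt a\,(1+o(1)),$$
which proves the last assertion. ☐

This answers the question of Section 1.1. As long as $\|r_m^{\mathrm{MR}}\|\ge\varepsilon$, the number of breakdowns is at most
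$$1+\frac{\operatorname{arcosh}(1/\varepsilon)}{\gamma}\ \le\ 1+\frac{2(a+d)}{\pi\sqrt{cd}}\,\ln\frac2\varepsilon, \tag{3.6}$$
whatever the values of $m$ and $\|A\|$.

The residual also has to decrease in the same part of the run in which the breakdowns occur.

THEOREM 3.4. *Let the spectrum of $A$ lie in $[-a,-c]\cup[d,\infty)$, let $1\le l<m$, and let $\nu_m-\nu_l\ge j\ge3$. Then*
$$\|r_m^{\mathrm{MR}}\|\le\frac{\|r_{l-1}^{\mathrm{MR}}\|}{\cosh\bigl((j-2)\gamma\bigr)}.$$
*In particular, this holds if $j$ of the steps $l+1,\dots,m-1$ are bad.*

*Proof.* We construct a new problem whose run is the tail of the given one. As in Lemma 2.2, we may assume that $A$ is a matrix. Put $V=A\mathcal K^{l-1}\subset\mathcal K^l$ and $W=V^\perp$. Let $\Pi_V$ and $\Pi_W$ be the orthogonal projectors, so that $r:=r^{\mathrm{MR}}_{l-1}=\Pi_Wb$. For small $\eta>0$ consider $A_\eta=A-\eta\Pi_V$ and its Schur complement on $W$,
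$$B=A_{WW}-A_{WV}(A_{VV}-\eta I)^{-1}A_{VW}.$$

The matrix $B^{-1}$ is the compression of $A_\eta^{-1}$ to $W$. Hence $B$ has no eigenvalue in $(-c,d-\eta)$. The range of $A_{WV}$ lies in the one-dimensional space $\Pi_WA\mathcal K^l$. So $B$ differs from $A_{WW}\ge-aI$ by a matrix of rank at most one, and it has at most one eigenvalue below $-a$.

Let $L=m-l+1$. For $1\le k\le L$, the spaces
$$W_k=\Pi_W\mathcal K^{l-1+k},\qquad U_k=\Pi_WA\mathcal K^{l-1+k}$$
have dimension $k$. Since $W_k\subset\mathcal K^{l-1+k}$, we have $BW_k\subset U_k+U_1=U_k$. As $B$ is invertible, $BW_k=U_k$. Also $W_1=\operatorname{span}\{r\}$ and $W_{k+1}=\operatorname{span}\{r\}+U_k$. Thus the $W_k$ are the Krylov subspaces of $(B,r)$, and the minimal residual norm of this pair at step $L$ is
$$\operatorname{dist}(r,U_L)=\operatorname{dist}(b,A\mathcal K^m)=\rho_m .$$

The compression of $A_\eta\le A$ to $\mathcal K^m=V\oplus W_L$ has at least $\nu_m$ nonpositive eigenvalues. For small $\eta$, its block $A_{VV}-\eta I$ has at most $\nu_l$ of them, because $V\subset\mathcal K^l$. The Schur complement of this block is the compression of $B$ to $W_L$, which therefore has at least $j$ nonpositive eigenvalues.

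Lemma 2.2 for $(B,r/\|r\|)$ now gives a set $X$ with $\rho_m/\rho_{l-1}\le1/\Lambda(X)$. It has at least $j$ negative nodes, and at most one of them lies below $-a$. Lemma 3.1 applies with some $n\ge j-2$ and with $d-\eta$ in place of $d$. Since $\gamma$ is continuous in $d$, it remains to let $\eta\to0$. ☐

## 4. Lower residual bounds.

Our examples use composition with the Chebyshev polynomials $C_n(\cos\theta)=\cos n\theta$, a standard device for orthogonal polynomials on several intervals [6, 13].

LEMMA 4.1. *Let $\varphi(t)=k/q$ with integers $0<k<q$, let $h=qG(k/q)$, and let $n\ge1$. There is a pair $(A,b)$ of size $nq+2$, with spectrum in $E_t$, for which the steps $1,q+1,\dots,nq+1$ are breakdowns, $\nu_{nq+1}=nk+1$, and*
$$\rho_{iq+1}^2=\frac{\cosh((n-i)h)}{\cosh(nh)\cosh(ih)},\qquad 0\le i\le n. \tag{4.1}$$

*Proof.* Let $T$ be the polynomial (3.2) of degree $q$, so that $T(0)=\cosh h$. Put $P=C_n(T)$. The set $X=\{x:|P(x)|=1\}\subset E_t$ consists of $nq+2$ points, of which $nk+1$ are negative. The values of $P$ on $X$ equal $1$ at $-c$ and $d$ and alternate outwards. Thus $P(x)=\operatorname{sign}\ell_x$ and $\Lambda(X)=P(0)$.

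Let $\mu$ give the mass $|\ell_x|/\Lambda(X)$ to each $x\in X$. Let $A$ be multiplication by $\lambda$ in $L^2(\mu)$, and let $b=1$. By (2.1),
$$\int PF\,d\mu=\frac{F(0)}{P(0)},\qquad \deg F\le nq+1. \tag{4.2}$$
On $X$ we have $C_n(T)\,C_{n-i}(T)=C_i(T)$. Taking $F=\lambda\,C_{n-i}(T)\,Q$ in (4.2), we get
$$\int\lambda\,C_i(T)\,Q\,d\mu=0,\qquad \deg Q\le iq. \tag{4.3}$$
So $A$ maps the nonzero vector $C_i(T)\in\mathcal K^{iq+1}$ to a vector orthogonal to $\mathcal K^{iq+1}$. Hence $H_{iq+1}$ is singular.

Relation (4.3) also shows that $R=C_i(T)/\cosh(ih)$ is the MINRES polynomial of step $iq+1$. Thus $\rho_{iq+1}^2=\int R\,d\mu$, and (4.2) with $F=C_{n-i}(T)$ gives (4.1).

Finally, the eigenvalues of $H_{nq+1}$ strictly interlace with $X$. So $nk$ of them lie in $(-a,-c)$, and the only one in $(-c,d)$ is zero. ☐

THEOREM 4.2. *Consider pairs $(A,b)$ with spectrum in $[-a,-c]\cup[d,\infty)$.*

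*(a) For every $j\ge2$, the supremum of $\|r_m^{\mathrm{MR}}\|$ over all pairs and all $m$ such that $j$ of the steps $1,\dots,m$ are breakdowns equals $1/\cosh((j-1)\gamma)$.*

*(b) For $2\le j<m$, there is a pair with $\nu_m=j$ for which $\|r_m^{\mathrm{MR}}\|$ equals the right-hand side of (3.4) with $m-1$ in place of $m$.*

*(c) If $\varphi(t)=1/q$ with an integer $q\ge2$, there is a pair with spectrum in $E_t$ for which all steps $m\equiv1\pmod q$ are breakdowns and $\|r_m^{\mathrm{MR}}\|^{1/m}\to e^{-G(1/q)}$.*

*Proof.* (a) Take $k=1$ and $n=j-1$ in Lemma 4.1. There are $j$ breakdowns, and $\rho_{nq+1}=1/\cosh(nqG(1/q))$. Let $q\to\infty$ and use (3.3) and (3.5).

(b) Take $n=1$, $k=j-1$, and $q=m-1$.

(c) Take $k=1$ and a weak limit point of the measures from Lemma 4.1 as $n\to\infty$. Relations (4.3) and the integrals $\int R\,d\mu$ pass to the limit. We obtain $\rho_{iq+1}^2=e^{-ih}/\cosh(ih)>0$ for all $i$. So the process never terminates, and (4.3) gives the breakdowns. The limit follows from the monotonicity of $\rho_m$. ☐

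## 5. Adaptation to the spectrum and to the inertia.

We return to a general compact set $S\subset\mathbb R\setminus\{0\}$ whose parts $S_\pm$ have positive capacity. Put $\omega=\omega_S(S_-)\in(0,1)$. In the notation of Lemma 2.4, define $G_S$ on $[\omega,1]$ and on $[0,\omega]$, respectively, by
$$G_S(\varphi(t))=g_t(0)\qquad\text{and}\qquad G_S(\varphi)=G_{-S}(1-\varphi).$$
In words, one end of $S$ is cut off until the negative part carries the equilibrium mass $\varphi$, and the Green function of what remains is evaluated at zero. By Lemma 2.4, $G_S$ is continuous, strictly decreasing on $[0,\omega]$, and strictly increasing on $[\omega,1]$. Its minimum $G_S(\omega)=g_S(0)$ is the exponent in (1.3).

THEOREM 5.1. *There is a sequence $\varepsilon_m\to0$, depending only on $S$, such that every pair $(A,b)$ with spectrum in $S$ satisfies*
$$\|r_m^{\mathrm{MR}}\|^{1/m}\le\exp\bigl(-G_S(\nu_m/m)+\varepsilon_m\bigr). \tag{5.1}$$
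*Conversely, for each $\varphi\in[0,1]$ there is such a pair with $\nu_m/m\to\varphi$ and $\|r_m^{\mathrm{MR}}\|\ge e^{-mG_S(\varphi)}$ for all $m$.*

*Proof.* Suppose that the first assertion is false. Then there are $\delta>0$ and a sequence of indices $m$, each with its own pair, such that
$$\nu_m/m\to\varphi_*,\qquad \rho_m^{1/m}\ge e^{-G_S(\varphi_*)+\delta}.$$
Changing the signs of $A$ and $S$ if necessary, we may assume that $\varphi_*\ge\omega$.

Let $X_m$ minimize $\Lambda$ among the subsets of $S$ with $m+1$ nodes, at least $\nu_m$ of them negative. Put $t_m=\max(X_m\cup\{0\})$. Lemmas 2.2 and 2.3 give
$$1\le\Lambda(X_m)\le1/\rho_m,\qquad |P_{X_m}|\le1\ \text{ on }S_{t_m}. \tag{5.2}$$
Pass to a subsequence along which $t_m\to t$, $m^{-1}\ln\Lambda(X_m)\to L$, and the normalized counting measures of $X_m$ converge weakly to $\sigma$. Then
$$\operatorname{supp}\sigma\subset S_t,\qquad \sigma(S_-)\ge\varphi_*,\qquad L\le G_S(\varphi_*)-\delta. \tag{5.3}$$

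For $s>t$ and large $m$ we have $X_m\subset S_s$. The Fekete polynomials $F_m$ of $S_s$ satisfy
$$\bigl(|F_m(0)|/\max_{S_s}|F_m|\bigr)^{1/m}\to e^{g_s(0)}$$
[14, Theorem 5.5.7]. By (2.1), $L\ge g_s(0)$. Letting $s\to t$ gives $L\ge g_t(0)$.

By Lemma 2.3, $P_{X_m}(z)=\Lambda(X_m)\prod_{i=1}^m(1-\zeta_iz)$, where the real numbers $\zeta_i$ interlace with $1/X_m$. Hence, for nonreal $z$,
$$\frac1m\ln|P_{X_m}(z)|\to U(z):=L+\int\ln|1-z/\lambda|\,d\sigma(\lambda).$$
The Bernstein–Walsh inequality and (5.2) give $|P_{X_m}(z)|\le e^{mg_{t_m}(z)}$. So $U\le g_t$ off the real line, and by continuity on all of $\mathbb C\setminus S_t$. But $U(0)=L\ge g_t(0)$. By the maximum principle, $U=g_t$ on $\mathbb C\setminus S_t$, hence almost everywhere in the plane. Taking Laplacians, we find that $\sigma=\omega_{S_t}$. Therefore $\varphi(t)\ge\varphi_*$ and
$$L=g_t(0)=G_S(\varphi(t))\ge G_S(\varphi_*).$$
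This contradicts (5.3) and proves (5.1).

For the converse, let $K\subset S$ be a truncated set that defines $G_S(\varphi)$, with $K=S_+$ for $\varphi=0$ and $K=S_-$ for $\varphi=1$. Let $\mu$ be the harmonic measure of $\overline{\mathbb C}\setminus K$ at $0$. If $\deg R\le m$ and $R(0)=1$, then $\ln|R|-mg_K$ is subharmonic and bounded above in this domain. Together with Jensen's inequality, this gives
$$-mg_K(0)\le\int\ln|R|\,d\mu\le\ln\|R\|_{L^2(\mu)}.$$
Thus $\rho_m\ge e^{-mG_S(\varphi)}$.

For $\varphi\in\{0,1\}$, clearly $\nu_m/m=\varphi$. Otherwise apply (5.1) with $K$ in place of $S$. We obtain $G_K(\nu_m/m)\le g_K(0)+o(1)$. Since $G_K$ attains its minimum $g_K(0)$ only at $\varphi$, we conclude that $\nu_m/m\to\varphi$. ☐

COROLLARY 5.2. *Let the spectrum of $A$ lie in $S$, and let the process not terminate. Assume that $\omega\le1/2$, which can be arranged by a change of sign. If the bad steps have lower density at least $f>\omega$, then*
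$$\varlimsup_{m\to\infty}\min(\|r_{m-1}\|,\|r_m\|)^{1/m}\le e^{-G_S(f)}<e^{-g_S(0)}. \tag{5.4}$$
*If $S$ consists of two intervals and $1/f$ is an integer, the first inequality is an equality for some such pair.*

*Proof.* By Lemma 2.1, $\varliminf\nu_m/m\ge f$. Now (5.1) and (1.2) give (5.4). Equality holds for the pair from Theorem 4.2(c), because $\|r_m\|\ge\rho_m$. ☐

Thus the factor in (1.3) and the loss of every other step can occur together only if the equilibrium measure of $S$ is divided equally by zero.

## 6. Concluding remarks.

REMARK 6.1. Let $S$ consist of two intervals of unequal length. The customary explicit MINRES bound stretches the shorter interval to the length of the longer one [5]. If every other step is bad, then (5.4) with $f=1/2$ allows the opposite operation: the longer interval may be cut, at its outer end, to the length of the shorter one.

REMARK 6.2. On the symmetric set $[-a,-d]\cup[d,a]$, the example of Lemma 4.1 with $q=2$ has the exponent $h=2\operatorname{artanh}(d/a)\sim2d/a$ per breakdown, as $d/a\to0$. With an unrestricted positive spectrum the exponent is $\gamma\sim\pi d/(2a)$. So, in this limit, removing the upper bound on the spectrum multiplies the leading term of the number of breakdowns only by $4/\pi$, although the number of steps becomes arbitrarily large.

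REMARK 6.3. In the absence of breakdowns, the conjugate gradient directions form an $A$-conjugate basis of $\mathcal K^m$. By Sylvester's law of inertia, exactly $\nu_m$ of them have negative curvature. So (3.6) also bounds the number of such directions. The detection of the first direction of nonpositive curvature by MINRES is studied in [12].

REMARK 6.4. We do not claim that Theorem 3.4 is sharp. Nor do we claim sharpness of (5.4) beyond the case of two intervals with $1/f$ an integer. Finite-precision arithmetic has not been considered.
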